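# Uniform Consistency on the Whole State Space of Modified Kernel Estimators in ARCH-Models

Claude

*Autonomous unpublished manuscript*

**Abstract:**
This paper estimates the conditional variance of a nonparametric ARCH-model with $k$ lags uniformly on all of $\mathbb R^k$, the error at $u$ being divided by $\max(1,\|u\|^2)$. The variance function is assumed to be asymptotically homogeneous of degree two and uniformly continuous in projective coordinates. The innovations have a regular positive density and a finite fourth moment. A modified kernel estimator is then strongly consistent if the Lyapunov exponent is at most zero, and no estimator is consistent for all such models if it is positive. Under Hölder smoothness and a Kesten-type condition we determine the optimal adaptive rate. It is governed by the tail index of the process when the variance grows in all $k$ lags. When it grows only in the first $q<k$ lags, the rate is an explicit power for Student innovations and logarithmic for normal ones.

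JEL Classification Numbers: C14, C22
Keywords: ARCH-model, kernel estimation, uniform consistency, tail index, minimax rate.

**Contents**

1 Introduction
2 The Nonparametric ARCH Model
3 Prediction and estimation on the whole state space
4 Consistency Results
Appendix A

# Chapter 1. Introduction

Volatility predictions matter most after large price movements, and these are the states in which a kernel estimator has the fewest observations.

CRON(1995) proved that a kernel estimator with a truncated response is uniformly consistent in probability in the parametric ARCH($q$) model with $\sum\alpha_i<1$. His Theorem 1 uses $k\ge q$ lags and applies to sets $\{f\ge\delta\}\cap\{\|u\|\le C\}$, where $f$ is the stationary density. The rate stated there is at best $T^{-2/(k+4)}$. MASRY/TJØSTHEIM(1995) obtained uniform rates on compact sets for nonparametric ARCH models. HANSEN(2008) reached the optimal rate of STONE(1982) for mixing data and admitted expanding sets, at the price of dividing by the infimum of $f$ over the set. WANG/CHAN(2014) and DUFFY(2015) treat wide domains for nonstationary regressors. These results concern the region covered by the data. We know of no rate for nonparametric ARCH models that holds on the whole state space.

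Here we remove both $\delta$ and $C$. This requires a condition at infinity, since a change of the variance function beyond the sample range cannot be detected. We ask that the function, multiplied by Cron's truncation function, be smooth in projective coordinates, and we weight the error by the same truncation function. If the variance grows quadratically in every lag, this is equivalent to the relative error. For innovations with a finite fourth moment, a single estimator has the following properties.

* In every strictly stationary parametric ARCH($q$) model it converges almost surely at rate $\sqrt{\log T/T}$ on compact subsets of the interior of the support, which include Cron's sets. The same holds on $\mathbb R^k$ if the innovation density is positive (Theorem 1).
* In asymptotically homogeneous models with a regular positive innovation density, it is consistent on $\mathbb R^k$ whenever the Lyapunov exponent is at most zero. This boundary is sharp (Theorem 1).
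* If such a model has smoothness $\beta$ and tail index $\kappa$, and the variance grows in exactly the first $q$ lags, it attains the rates below on $\mathbb R^k$ (Theorem 2). It needs an upper bound for $\beta$, but no knowledge of $q$, $\kappa$ or the innovation law.

| Case | Rate |
|---|---|
| $q=k$ | $(\log T/T)^{\beta/(2\beta+d)}$ with $d=k-1+\max\{1,\kappa\}$ |
| $q<k$, Student innovations with $\nu>4$ degrees of freedom | the same with $d=k-1+\max\{1,\ \kappa+\nu\lfloor\frac{k-1}{q+1}\rfloor,\ \nu\lfloor\frac{k}{q+1}\rfloor-q\}$ |
| $q<k$, normal innovations | $(\log T)^{-\beta/2}$ |

Under a further condition met by the normal and Student laws, these rates are minimax (Theorem 3). In two exceptional cases we prove the necessity of the factor $\log T$ only for adaptive estimators. Theorems 2 and 3 do not cover models with gaps among the first $q$ lags.

Several ideas are borrowed. The slowing of regression rates by a vanishing design density was studied by GAÏFFAS(2005, 2009), where the design is given. Here the design is generated by the unknown function, and the main work is to find its exact degeneracy. Power tails of random recursions go back to KESTEN(1973). CLINE/PU(2004) analyzed nonlinear ARCH models through a homogeneous limit chain, and CLINE(2007) obtained their tails for one lag. Our choice of window is a variant of the methods of LEPSKI(1990) and GOLDENSHLUGER/NEMIROVSKI(1997). Truncated means with exponential deviation bounds appear in BUBECK/CESA-BIANCHI/LUGOSI(2013).

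Chapter 2 describes the model and its solution theory, chapter 3 defines the estimator, and chapter 4 contains the main results.

# Chapter 2. The Nonparametric ARCH Model

## 2.1 Assumptions and projective representation

Let $\epsilon_1,\epsilon_2,\dots$ be i.i.d. and independent of the initial state $x_1$. For a Borel function $h:\mathbb R^k\to(0,\infty)$ consider

$$\eta_t=\epsilon_t\sqrt{h(x_t)},\qquad x_t:=(\eta_{t-1},\dots,\eta_{t-k}),\qquad t\ge1.\tag{2.1}$$

We observe $x_1,\eta_1,\dots,\eta_T$. The parametric ARCH($q$) model of ENGLE(1982) is $h(u)=\alpha_0+\sum_{i\le q}\alpha_iu_i^2$ with $\alpha_0>0$ and $\alpha_i\ge0$.

Let $\|\cdot\|$ be the maximum norm and put

$$\langle u\rangle:=\max(1,\|u\|),\qquad \phi(u):=\langle u\rangle^{-2},\qquad \theta:=\phi h.$$

Thus $\phi$ is Cron's truncation function with constant one.

We divide $\mathbb R^k$ into $2k+1$ **charts**. On $E_0:=\{\|u\|\le1\}$ the coordinates are $z=u$. The chart $E_{i,\pm}$ consists of the points with $\pm u_i=\|u\|>1$, ties going to the smallest $i$. Its coordinates are

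$$z_i=\frac{2}{|u_i|}-1,\qquad z_j=\frac{u_j}{|u_i|}\quad(j\ne i),\qquad\text{so that}\quad du=\tfrac12\|u\|^{k+1}dz.\tag{2.2}$$

Up to boundary points each chart becomes the cube $[-1,1]^k$, and the face $z_i=-1$ represents infinity. In the parametric model $\theta$ is a polynomial of degree at most two in $z$ on every chart.

Fix $1\le q\le k$ and write $\bar u:=(u_1,\dots,u_q)$. We use the following assumptions.

**(A.1)** *$E\epsilon_1=0$, $E\epsilon_1^2=1$, $E\epsilon_1^4<\infty$, and $\theta$ is bounded.*

**(A.2)** *There are $b\in(0,1]$, $L>0$ and a continuous function $H$ on $\mathbb R^q$, positive off the origin, with $H(ry)=r^2H(y)$ for $r>0$, such that*
$$h(u)\ge1/L,\qquad |h(u)-H(\bar u)|\le L\langle\bar u\rangle^{2-b}.$$

**(A.3)** *The innovation density $f_\epsilon$ is positive, bounded and continuously differentiable, and for some $s_0>0$*
$$\int(1+|v|^{s_0})\big(f_\epsilon(v)+|vf_\epsilon'(v)|\big)\,dv<\infty.$$

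The function $H$ defines the homogeneous chain
$$Y_{n+1}=(\epsilon_{n+1}\sqrt{H(Y_n)},Y_{n,1},\dots,Y_{n,q-1}).$$
By Lemma 1 below, the limits

$$\Lambda(s):=\lim_n(E\|Y_n\|^s)^{1/n}\quad(0<s\le s_0),\qquad \lambda:=\lim_n n^{-1}E\log\|Y_n\|$$

exist and do not depend on $Y_0\neq0$. We call $\lambda$ the Lyapunov exponent.

**(A.4)** *There is $\kappa\in(0,s_0)$ with $\Lambda(\kappa)=1$ and $\Lambda(s)<1$ for $0<s<\kappa$.*

For normal and Student innovations, (A.4) holds with a suitable $s_0$ as soon as $\Lambda(s)<1$ for some $s>0$. Indeed, $\log\Lambda$ is convex and vanishes at zero, and $\Lambda(s)\ge E|c\epsilon_1|^s$ diverges at the upper end of the range of finite moments. In the parametric model with positive coefficients and these innovations, $\sum\alpha_i<1$ gives $\Lambda(2)<1$ and hence $\kappa>2$.

For fixed $q$, $H$ and $b\le\beta$, let $\mathcal H(\beta,L)$ be the set of all $h$ that satisfy (A.2) and for which $\theta$ extends, in every chart, to a function on $[-1,1]^k$ with $\beta$-Hölder norm at most $L$. This norm bounds the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constants of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones.

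Parametric models with positive coefficients belong to such a class for every $\beta$. If the coefficients depend on the sign of $u_i$, one may take $\beta=2$. For $\sqrt h=\alpha_0+\sum\alpha_i|u_i|$ one may take $\beta=1$. When $q=k$ and $h$ is continuous, (A.2) already follows from the Hölder condition and $\inf\theta>0$.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ means equality up to such factors. Under (A.2) they depend on $h$ only through $k,q,H,b,L$ and $\beta$. They may depend on the innovation law and on a fixed initial state. In particular,

$$h(u)\asymp\langle\bar u\rangle^2.\tag{2.3}$$

## 2.2 Recurrence, ergodicity and tails

Let $P$ and $P_\infty$ be the transition operators of $x_t$ and $Y_n$. A function of $\bar u$ is also regarded as a function of $u$. We list the coordinates of a state in time order, $w_j:=u_{k+1-j}$. Then $P^k(x,\cdot)$ has density

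$$\prod_{j=1}^k\sigma_j^{-1}f_\epsilon(w_j/\sigma_j),\tag{2.4}$$

where $\sigma_j^2$ is $h$ evaluated at the $k$ values preceding $w_j$. By (2.3), this density is bounded. It is also bounded away from zero when $\bar x$ and $u$ range over bounded sets.

**Lemma 1**
*Suppose that (A.2) and (A.3) hold.*

*(i) For $0<s\le s_0$ there is a function $V_s(y)\asymp\|y\|^s$ with $P_\infty V_s=\Lambda(s)V_s$ and*
$$|PV_s(u)-\Lambda(s)V_s(\bar u)|\le C\langle\bar u\rangle^{s-b}.$$

*(ii) There is a function $G(y)=\log\|y\|+O(1)$ with $P_\infty G=G+\lambda$ and*
$$|PG(u)-G(\bar u)-\lambda|\le C\|\bar u\|^{-b}\qquad\text{for }\|\bar u\|\ge1.$$

**Proof:**
(i) Let $P_\infty$ act on the continuous functions that are positively homogeneous of degree $s$, normed by their supremum on the unit sphere. Given $Y_0=y\ne0$, the vector $Y_q$ has a product density of the type (2.4). At almost every point $w$ this density is positive and continuous in $y$. The moment $E\|Y_q\|^s$ is continuous in $y$ too. By Scheffé's lemma, the density multiplied by $\|w\|^s$ is therefore continuous in $y$ as an element of $L_1$.

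Hence $P_\infty^q$ is compact, by the Arzelà-Ascoli theorem, and it maps nonzero nonnegative functions to strictly positive ones. By the Krein-Rutman theorem such an operator has a strictly positive eigenfunction $V$ with eigenvalue $\mu^q$, $\mu>0$. Then $V_s:=\sum_{j=0}^{q-1}\mu^{-j}P_\infty^jV$ satisfies $P_\infty V_s=\mu V_s$. Since $V_s\asymp\|y\|^s$, we have $\mu=\Lambda(s)$.

The asserted inequality is clear for $\|\bar u\|\le1$. Otherwise $\sqrt{h(u)}$ and $\sqrt{H(\bar u)}$ are both of order $\|\bar u\|$ and differ by at most $C\|\bar u\|^{1-b}$. We have

$$\frac{\partial}{\partial\sigma}\big[\sigma^{-1}f_\epsilon(w/\sigma)\big]=-\sigma^{-2}\big[f_\epsilon(v)+vf'_\epsilon(v)\big]_{v=w/\sigma}.\tag{2.5}$$

For $\sigma$ between these two values, (A.3) bounds the integral of the modulus of (2.5) against $V_s(w,u_1,\dots,u_{q-1})$ by $C\|\bar u\|^{s-1}$. Integration over $\sigma$ gives the claim.

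(ii) For $\|y\|=1$ the density of $Y_q$ is bounded below on $[1,2]^q$. Thus the chain $Y_n/\|Y_n\|$ satisfies Doeblin's condition. The function $g(y):=E\{\log(\|Y_1\|/\|y\|)\mid Y_0=y\}$ is bounded and depends only on the direction of $y$. If $\lambda$ denotes its stationary mean, the series in
$$G(y):=\log\|y\|+\sum_{n\ge0}(P_\infty^ng(y)-\lambda)$$
converges uniformly, and $P_\infty G=G+\lambda$. This identifies $\lambda$ as the Lyapunov exponent. Finally apply (2.5) to $G(w,u_1,\dots,u_{q-1})-\log\|\bar u\|$, which is $O(1+|\log|v||)$ at $w=\sigma v$. ■

The next result uses a drift argument in the manner of LAMPERTI(1960). Put $N(Q):=\#\{t\le T:x_t\in Q\}$.

**Lemma 2**
*Suppose that (A.2) and (A.3) hold and that $x_1$ is fixed.*

*(i) If $\lambda\le0$, then $N(Q)/\log^2T\to\infty$ a.s. for every Borel set $Q$ with nonempty interior.*

*(ii) If $\lambda>0$, then with positive probability $\|x_t\|>1$ for all $t\ge2$.*

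**Proof:**
Let $\Delta$ be the increment of $G$ in one step from a state with $\|\bar u\|\ge1$. By (2.3), $\log|\epsilon|-C\le\Delta\le C+\log(1+|\epsilon|)$. So $|\Delta|$ has a uniformly bounded exponential moment, and $E\Delta^2\ge c$.

(i) Put $F:=\max(G,1)^{1/2}$. For large $G$ and $|\Delta|\le G/2$,
$$\sqrt{G+\Delta}\le\sqrt G+\tfrac12\Delta G^{-1/2}-c\Delta^2G^{-3/2}.$$
The event $|\Delta|>G/2$ contributes an amount exponentially small in $G$, and $E\Delta\le Ce^{-bG}$ by Lemma 1. Hence $PF\le F-cF^{-3}$ outside some set $\Gamma=\{\|\bar u\|\le R_0\}$, while $PF\le C$ on $\Gamma$.

Let $\zeta$ be the time needed to reach $\Gamma$ from $u$. Before $\zeta$, the process $F$ exceeds a level $a$ with probability at most $F(u)/a$, and the expected sum of $F^{-3}$ is at most $CF(u)$. Taking $a=n^{1/4}$ gives
$$\Pr\{\zeta>n\}\le F(u)/a+CF(u)a^3/n\le CF(u)n^{-1/4}.$$
By the Borel-Cantelli lemma, the $i$-th gap between visits to $\Gamma$ is eventually at most $i^5$. So there are eventually at least $T^{1/7}$ visits up to time $T$.

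By (2.4), each visit is followed $k$ steps later by a visit to $Q$ with conditional probability at least $c_Q>0$. Lévy's conditional Borel-Cantelli lemma, applied in each residue class modulo $k$, proves (i).

(ii) For small $s>0$ and large $R_0\ge1$ we have $Ee^{-s\Delta}\le1-sE\Delta+Cs^2\le1$ outside $\Gamma$. Thus $\Gamma$ is reached from $u$ with probability at most $C\|\bar u\|^{-s}$. With positive probability the first step leads to a state outside $\Gamma$ where this bound is below $1/2$. ■

**Lemma 3**
*Suppose that (A.2) to (A.4) hold. Then $x_t$ has a unique invariant law $\pi$, and $\int\|\bar u\|^{\kappa/2}d\pi\le C$. For fixed $x_1$ and every Borel set $Q$,*

*(i) $EN(Q)\le T\pi(Q)+C$;*

*(ii) $\Pr\{N(Q)<T\pi(Q)/4\}\le Ce^{-c\log^2T}$ if $T\pi(Q)\ge\log^4T$.*

**Proof:**
Put $V:=V_{\kappa/2}$. Lemma 1 gives $PV\le(1-c)V+C$, and hence an inequality of the same form for $P^k$. By (2.4), on every sublevel set of $V$ the kernel $P^k$ dominates a positive multiple of the uniform law on $E_0$. Under these two conditions, Harris' theorem (HAIRER/MATTINGLY(2011)) yields a unique invariant law and
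$$\|P^n(u,\cdot)-\pi\|_{TV}\le Ce^{-cn}(1+V(\bar u)),$$
with constants depending only on those in the two conditions. The drift inequality also bounds $\int V\,d\pi$ and $\sup_tEV(\bar x_t)$. Summation over $n$ proves (i).

For (ii), let $\ell:=\lceil\log^2T\rceil$ and $n:=\lfloor T/\ell\rfloor-1$. For $1\le r\le\ell$, the law of $(x_{r+\ell},\dots,x_{r+n\ell})$ is within $Cne^{-c\ell}$ of $\pi^{\otimes n}$ in total variation. Under $\pi^{\otimes n}$, the probability of fewer than $n\pi(Q)/2$ visits to $Q$ is at most $e^{-n\pi(Q)/8}$. A union bound over $r$ completes the proof. ■

**Lemma 4**
*Under (A.2) to (A.4), $\pi\{\|\bar u\|>R\}\asymp R^{-\kappa}$ for $R\ge1$.*

**Proof:**
*Step 1.* Put $a:=\kappa-\min(b,\kappa/2)$. By Lemmata 1 and 3 there is $R_0\geq1$ such that $\Gamma:=\{\|\bar u\|\le R_0\}$ has $\pi(\Gamma)\ge1/2$ and, outside $\Gamma$,
$$|PV_\kappa-V_\kappa|\le C\|\bar u\|^a,\qquad PV_a\le V_a-c\|\bar u\|^a.$$
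For large $K_0$, the functions $U_\pm:=V_\kappa\pm K_0V_a$ therefore satisfy $PU_+\le U_+$ and $PU_-\ge U_-$ outside $\Gamma$, and $U_-\le0$ on $\Gamma$. We shall use that $\int(Pg-g)\,d\pi=0$ for bounded $g$.

*Step 2.* Let $R\ge R_0$ and $g:=R^\kappa(1-e^{-U_+/R^\kappa})$. On $\Gamma$ we have $Pg-g\le PU_+\le C$. Outside $\Gamma$, let $X$ be the increment of $U_+/R^\kappa$ in one step. Since $EX\le0$,
$$Pg-g\le-R^\kappa e^{-U_+/R^\kappa}E\{e^{-X}-1+X\}\le0.$$
On the shell $R<\|\bar u\|\le2R$ we have $U_+\le CR^\kappa$. There $\Pr\{X\ge1\}\ge c$, because $f_\epsilon$ is positive. Thus $Pg-g\le-cR^\kappa$ on the shell, whose mass is consequently at most $CR^{-\kappa}$. Summing over dyadic shells gives the upper bound.

*Step 3.* The function $U:=\max(U_-,0)$ satisfies $PU\ge U+c1_\Gamma$ everywhere. Let $g:=\min(U,R^\kappa)$. From $U\ge g\ge U-R^{\kappa-s_0}U^{s_0/\kappa}$ we get
$$Pg-g\ge c1_\Gamma-CR^{\kappa-s_0}\langle\bar u\rangle^{s_0}.$$
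Use this on $\{\|\bar u\|\le\vartheta R\}$, where $\vartheta R\ge R_0$, and use $Pg-g\ge-R^\kappa$ elsewhere. By Step 2,
$$0\ge c/2-C\vartheta^{s_0-\kappa}-R^\kappa\pi\{\|\bar u\|>\vartheta R\}.$$
A small fixed $\vartheta$ yields the lower bound. ■

# Chapter 3. Prediction and estimation on the whole state space

## 3.1 Prediction beyond the sample range

We measure the error of an estimator by
$$\|\hat h-h\|_\phi:=\sup_{u\in\mathbb R^k}\phi(u)|\hat h(u)-h(u)|.$$
Under (A.2) with $q=k$, this is of the same order as $\sup_u|\hat h(u)/h(u)-1|$. It then controls the relative error of the prediction $\hat h(x_t)$ at all future dates at once, including dates on which the process sets a new record. For $q<k$ it is weaker than the relative error, so our lower bounds apply to the relative error as well.

## 3.2 A filter with windows reaching to infinity

Like Cron, we smooth the responses $Z_t:=\phi(x_t)\eta_t^2=\theta(x_t)\epsilon_t^2$. We use a binned local polynomial smoother with a uniform kernel in the coordinates (2.2). Fix a degree $m\ge2$ and a power of two $J\ge4km^2$, and put $A:=2J^{k/2}$.

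**Cells.** For each $j\geq0$ with $2^{jk}\le T$, partition every chart into dyadic cubes of side $2^{1-j}$ in the coordinates $z$, so that the partitions are nested. These cubes are called cells and are identified with the corresponding subsets of $\mathbb R^k$. For a cell with $N(Q)\ge\log^2T$ define

$$\tau_Q:=\sqrt{\frac{N(Q)}{\log T}},\qquad M_i(Q):=\frac1{N(Q)}\sum_{t\le T:\,x_t\in Q}\min(Z_t,\tau_Q)^i,\qquad e(Q):=\frac{M_2(Q)+9}{\tau_Q}.$$

We write $[g]_Q$ for the average of $g(x_t)$ over the same dates.

**Windows.** A cell $W$ is a window if its $J^k$ congruent subcubes $Q$ are cells with $N(Q)\ge\log^2T$. Let $n_W$ be the smallest of their counts and $e_W$ the largest of their values $e(Q)$. Let $\hat g_W$ minimize
$$\sum_Q\big(M_1(Q)-[g]_Q\big)^2$$
over the polynomials $g$ in $z$ of degree at most $m$. For $u\in W$ put
$$I_W(u):=[\hat g_W(u)-Ae_W,\ \hat g_W(u)+Ae_W].$$

**Estimator.** Start from the number $0$. Run through the windows containing $u$, from the largest to the smallest. At each window, replace the current number by the nearest point of $I_W(u)$. Call the result $\hat\theta_T(u)$ and set

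$$\hat h_T(u):=\max(\hat\theta_T(u),0)/\phi(u).\tag{3.1}$$

Only $k$, $m$ and $J$ enter this definition. From now on constants may also depend on $m$ and $J$.

# Chapter 4. Consistency Results

## 4.1 Three regimes

For the rates we distinguish the following cases.

**(R.1)** *$q=k$.*

**(R.2)** *$q<k$ and $f_\epsilon(v)\asymp(1+|v|)^{-\nu-1}$ for some $\nu>4$.*

**(R.3)** *$q<k$ and $ce^{-C|v|^\omega}\le f_\epsilon(v)\le Ce^{-c|v|^\omega}$ for some $\omega>0$.*

Put $D:=\kappa$ under (R.1), and under (R.2) put

$$D:=\max\Big\{\kappa+\nu\Big\lfloor\frac{k-1}{q+1}\Big\rfloor,\ \ \nu\Big\lfloor\frac k{q+1}\Big\rfloor-q\Big\}.\tag{4.1}$$

In both cases the **effective dimension** is $d:=k-1+\max(1,D)$. For example, $q=1$, $\kappa=3$ and $\nu=5$ give $d=3,5,10$ for $k=1,2,3$. Define

$$r_T:=\begin{cases}(\log T/T)^{\beta/(2\beta+d)}&\text{under (R.1) or (R.2)},\\(\log T)^{-\beta/\omega}&\text{under (R.3)}.\end{cases}$$

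Two cases are called **exceptional**: (R.1) with $k=1$ and $\kappa>1$, and (R.2) with $k=q+1$ and $\nu-q>\max(1,\kappa)$.

Theorem 3 also uses the next condition, which the normal and Student laws satisfy.

**(A.5)** *$E\log\dfrac{f_\epsilon(\epsilon_1)}{\sigma f_\epsilon(\sigma\epsilon_1)}\le C(\sigma-1)^2$ for $\sigma$ near one.*

## 4.2 The least visited cells

This section determines the smallest stationary mass of a cube in the coordinates $z$. For $S\subset\{1,\dots,k\}$, call $j\in S$ a **restart** if $j>q$ and none of $j-q,\dots,j-1$ belongs to $S$. If $S$ marks the large values of a path, a restart is a large value that must be produced by a single large innovation.

**Lemma 5**
*Suppose that (A.2) to (A.4) hold. Every cube $Q$ of side $\gamma$ in a chart satisfies $\pi(Q)\ge c\gamma^d$ under (R.1) or (R.2), and $\pi(Q)\ge c\exp(-C\gamma^{-\omega})$ under (R.3).*

**Proof:**
The density $f$ of $\pi$ is the integral of (2.4) with respect to $\pi(dx)$.

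*Step 1.* Let $\rho\ge1$. By Lemma 4, $\pi\{\rho<\|\bar u\|\le C\rho\}\ge c\rho^{-\kappa}$ for a suitable $C$. Starting in this set, $q$ innovations with modulus in $[1,2]$ produce $q$ consecutive values of order $\rho$. By stationarity, the set
$$\Gamma_\rho:=\{c\rho\le|u_i|\le C\rho\text{ for all }i\le q\}$$
has mass at least $c\rho^{-\kappa}$.

Now fix $u$, with coordinates $w_1,\dots,w_k$ in time order, and take $\rho:=\max(1,|w_1|,\dots,|w_q|)$. Let $x\in\Gamma_\rho$ and $j\le q$. The $q$ values preceding $w_j$ include a coordinate of $\bar x$, and all of them are at most $C\rho$ in modulus. So $\sigma_j\asymp\rho$, and each of the first $q$ factors of (2.4) is at least $c/\rho$. Under (R.1) this proves

$$f(u)\ge c\langle u\rangle^{-k-D}.\tag{4.2}$$

*Step 2.* Assume (R.2). Put $a_j:=\log\max(1,|w_j|)$ and, for $j>q$, $v_j:=\max(a_{j-q},\dots,a_{j-1})$. Then $\sigma_j\asymp e^{v_j}$ for $j>q$, and Step 1 gives

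$$-\log f(u)\le C+(\kappa+q)\max_{j\le q}a_j+\sum_{j>q}\big[v_j+(\nu+1)(a_j-v_j)_+\big].$$

Apart from $C$, the right side is an integral over the levels $0<l<\log\langle u\rangle$. With $S:=\{j:a_j>l\}$, the integrand consists of

* $\kappa+q$, if $S$ meets $\{1,\dots,q\}$;
* $1$ for each $j>q$ such that $S$ meets $\{j-q,\dots,j-1\}$;
* $\nu+1$ for each restart of $S$.

Thus each $j>q$ contributes at most one, and a restart contributes a further $\nu$. A restart lies at least $q+1$ places after the preceding element of $S$, if there is one.

If $S$ meets $\{1,\dots,q\}$, there are at most $\lfloor\frac{k-1}{q+1}\rfloor$ restarts, and the integrand is at most $\kappa+k+\nu\lfloor\frac{k-1}{q+1}\rfloor$. Otherwise there are at most $\lfloor\frac k{q+1}\rfloor$ restarts, and the integrand is at most $k-q+\nu\lfloor\frac k{q+1}\rfloor$. Both bounds are at most $k+D$, so (4.2) holds again.

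*Step 3.* In $E_0$, (4.2) gives $\pi(Q)\ge c\gamma^k\geq c\gamma^d$. In $E_{i,\pm}$, at least half of $Q$ has $1+z_i\ge\gamma/2$, that is, $\|u\|\le4/\gamma$. By (2.2) and (4.2), the density in the coordinates $z$ is there at least $c\|u\|^{1-D}\ge c\min(1,\gamma^{D-1})$. Hence $\pi(Q)\ge c\gamma^d$.

Under (R.3), integrate (2.4) over a set $\{\|\bar x\|\le R_0\}$ of mass at least $1/2$. There $c\le\sigma_j\le C\langle u\rangle$, so $f(u)\ge c\exp(-C\|u\|^\omega)$. The same half of $Q$ gives the claim. ■

The bounds of Lemma 5 are attained.

**Lemma 6**
*Suppose that (A.2) to (A.4) hold. For all small $\gamma$ there is a cube $Q$ of side $\gamma$ in the interior of a chart such that $\pi(Q)\le C\gamma^d$ under (R.1) or (R.2), and $\pi(Q)\le C\exp(-c\gamma^{-\omega})$ under (R.3). The same cube serves for all $h$ satisfying (A.2). Either $Q\subset E_0$, or $\|u\|=u_1\in[1/\gamma,2/\gamma]$ on $Q$.*

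*Under (R.1) or (R.2), outside the exceptional cases, there are at least $c/\gamma$ disjoint such cubes.*

**Proof:**
Consider first (R.1) and (R.2). If $D\le1$, then $d=k$. Since $f$ is bounded, all cubes in $[-\frac12,\frac12]^k\subset E_0$ qualify.

Let $D>1$ and $R:=1/\gamma$. For a set $S$ containing $k$ and a number $a\in[\frac14,\frac12]$, define a cube in $E_{1,+}$ by

$$w_k\in[R,2R],\qquad \frac{w_j}{w_k}\in[a,a+\gamma]\quad(j\in S,\ j\ne k),\qquad\frac{w_j}{w_k}\in[0,\gamma]\quad(j\notin S).\tag{4.3}$$

On this cube $w_j\asymp R$ for $j\in S$, and $|w_j|\le2$ otherwise. Let $j_0:=\min S$. Once $w_{j_0}$ is given, each later coordinate is confined to an interval of bounded length. Suppose that the preceding coordinates are compatible with (4.3). If $j>j_0$ and $S$ meets $\{j-q,\dots,j-1\}$, then $\sigma_j\ge cR$, and this interval has conditional probability at most $C/R$. If $j>j_0$ is a restart, then $\sigma_j\asymp1$, and the probability is at most $CR^{-\nu-1}$.

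We make two choices of $S$. In both, every $j>j_0$ is of one of these two kinds.

(1) Let $n:=\lfloor\frac{k-1}{q+1}\rfloor$. Let $S$ consist of the indices $1+i(q+1)$, $0\le i\le n$, and all indices after the last of these. By Lemma 4 and stationarity, $w_1\ge R/4$ has probability at most $CR^{-\kappa}$. There are $n$ restarts, so
$$\pi(Q)\le CR^{-\kappa-(k-1)-\nu n}.$$
Under (R.1) we have $n=0$, and no tail condition on $f_\epsilon$ is used.

(2) Under (R.2), let $n:=\lfloor\frac k{q+1}\rfloor\ge1$. Let $S$ consist of the indices $i(q+1)$, $1\le i\le n$, and all indices after the last of these. Given $q$ bounded predecessors, $w_{q+1}\ge R/4$ has probability at most $CR^{-\nu}$. There are $n-1$ further restarts, so
$$\pi(Q)\le CR^{-\nu n-(k-q-1)}.$$

By the definition of $D$, one of these choices gives $\pi(Q)\le C\gamma^d$. If $|S|\ge2$, varying $a$ yields $c/\gamma$ disjoint cubes. We have $|S|=1$ only for $k=1$ in (1) and for $k=q+1$ in (2). Such a choice is forced only in the exceptional cases.

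Under (R.3), take $S=\{k\}$ in (4.3). Then $\sigma_k\le C$, so $\pi(Q)\le\Pr\{\epsilon_1\ge c/\gamma\}\le C\exp(-c\gamma^{-\omega})$. ■

## 4.3 Uniform consistency and optimal rates

One more auxiliary result is needed. It requires neither stationarity nor mixing. Let $B(W)$ be the infimum of $\sup_W|\theta-g|$ over the polynomials $g$ in $z$ of degree at most $m$.

**Lemma 7**
*Suppose that (A.1) holds. With probability $1-O(T^{-2})$, for all windows $W$ and all $u\in W$,*
$$\phi(u)|\hat h_T(u)-h(u)|\le C\Big(B(W)+\sqrt{\frac{\log T}{n_W}}\Big).$$
*The constants depend only on $k,m,J$, a bound for $\theta$ and the innovation law.*

**Proof:**
We work on the event of Proposition 1 in the Appendix. Let $W$ have side $\gamma$, and let $g$ have degree at most $m$. Markov's inequality for polynomials bounds each partial derivative of $g$ on $W$ by $2m^2\gamma^{-1}\sup_W|g|$. So $g$ varies by at most $\frac12\sup_W|g|$ on each of the $J^k$ subcubes, and

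$$\sup_W|g|\le2\max_Q|[g]_Q|.\tag{4.4}$$

In particular $\hat g_W$ is unique. The vector $([\hat g_W-g]_Q)_Q$ is an orthogonal projection of $(M_1(Q)-[g]_Q)_Q$. The entries of the latter are at most $e_W+\sup_W|\theta-g|$ in modulus. Applying (4.4) to $\hat g_W-g$ and optimizing over $g$, we obtain
$$\sup_W|\hat g_W-\theta|\le Ae_W+(A+1)B(W).$$

It follows that $\theta(u)$ has distance at most $(A+1)B(W)$ from $I_W(u)$. It also follows that the error just after the step belonging to $W$ is at most $2Ae_W+(A+1)B(W)$.

Projection on an interval leaves an error no larger than the maximum of the previous error and the distance of $\theta(u)$ from that interval. All later windows $W'$ lie in $W$, so $B(W')\le B(W)$. Hence the bound survives all later steps. Finally, $e_W\le C\sqrt{\log T/n_W}$ by Proposition 1. ■

We now state the main results. Call $h$ **continuous up to infinity** if $\theta$ is a uniformly continuous function of $z$ in every chart.

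**Theorem 1 (Uniform Consistency)**
*Suppose that (A.1) holds and that $h$ is continuous up to infinity.*

*(i) Let $x_t$ be stationary and ergodic. Let $K$ be a compact subset of the interior of the support of its law, or let $K=\mathbb R^k$ if that support is $\mathbb R^k$. Then*
$$\sup_{u\in K}\phi(u)|\hat h_T(u)-h(u)|\to0\quad a.s.$$
*In the parametric ARCH($q$) model with $q\le k$, this supremum is $O(\sqrt{\log T/T})$ a.s.*

*(ii) If (A.2) and (A.3) hold and $\lambda\le0$, then $\|\hat h_T-h\|_\phi\to0$ a.s. for every initial distribution.*

*(iii) If (A.2) and (A.3) hold, $\lambda>0$ and $x_1$ is fixed, there is a smooth $\psi\ge0$ with compact support such that no estimator is consistent in probability for $\|\cdot\|_\phi$ at both $h$ and $h+\psi$.*

**Proof:**
By the Borel-Cantelli lemma, the conclusion of Lemma 7 holds a.s. for all large $T$.

(i) Fix a dyadic level so fine that all its cubes meeting $K$ lie in the support. They have finitely many subcubes in the sense of section 3.2, each of positive mass. By the ergodic theorem, these cubes are eventually windows with $n_W\ge cT$. So the supremum is at most $C\max_WB(W)+O(\sqrt{\log T/T})$ a.s. The first term tends to zero as the level is refined. In the parametric model it vanishes at every level.

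(ii) Condition on $x_1$ and repeat the argument with Lemma 2(i) in place of the ergodic theorem.

(iii) Take $\psi$ supported in the interior of $E_0$, with $\psi(x_1)=0$ and $\max\psi=1$. The two laws of the sample coincide on the event that $\|x_t\|>1$ for $2\le t\le T$. By Lemma 2(ii), this event has probability at least $c$ for all $T$. Hence the two probabilities of an error of at least $1/2$ have sum at least $c$. ■

Part (i) covers the setting of Cron's theorem. A strictly stationary parametric solution is nonanticipative and ergodic (BOUGEROL/PICARD(1992)). Under Cron's assumptions $f$ is continuous, so his sets are compact subsets of the interior of the support. If $f_\epsilon$ is positive, the support is $\mathbb R^k$ by (2.4).

**Theorem 2 (Rate on the Whole State Space)**
*Suppose that (A.1) to (A.4) and one of (R.1) to (R.3) hold, and let $0<\beta\le m+1$. For every fixed initial state there is $C$ such that*
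$$\sup_{h\in\mathcal H(\beta,L)}\Pr\nolimits_h\{\|\hat h_T-h\|_\phi>Cr_T\}=O(T^{-2}).$$
*For every $h\in\mathcal H(\beta,L)$ and every initial distribution, including the stationary one, $\|\hat h_T-h\|_\phi=O(r_T)$ a.s. In particular, under (R.1),*
$$\sup_{u\in\mathbb R^k}\Big|\frac{\hat h_T(u)}{h(u)}-1\Big|=O\bigg(\Big(\frac{\log T}T\Big)^{\frac{\beta}{2\beta+k-1+\max(1,\kappa)}}\bigg)\quad a.s.$$
*On bounded sets the error is $O((\log T/T)^{\beta/(2\beta+k)})$ a.s. in all three regimes.*

**Proof:**
By Taylor's formula, $B(W)\le C\gamma^\beta$ for a cube $W$ of side $\gamma$.

Under (R.1) or (R.2), choose a dyadic $\gamma\asymp(\log T/T)^{1/(2\beta+d)}$. Since $d\ge k$, the dyadic cubes of side $\gamma/J$ are cells for large $T$. By Lemma 5 each has mass at least $c\gamma^d$, and $T\gamma^d$ grows at least like a positive power of $T$. Apply Lemma 3(ii) to these $O(T)$ cells. With probability $1-O(T^{-2})$, every cell of side $\gamma$ is then a window with $n_W\ge cT\gamma^d$. These windows cover $\mathbb R^k$, and Lemma 7 bounds the error by
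$$C\Big(\gamma^\beta+\sqrt{\frac{\log T}{T\gamma^d}}\Big)\le Cr_T.$$

Under (R.3), choose a dyadic $\gamma\asymp(\log T)^{-1/\omega}$ so large that Lemma 5 gives mass at least $cT^{-1/2}$ to every cube of side $\gamma/J$. The same argument bounds the error by $C(\gamma^\beta+T^{-1/4}\sqrt{\log T})\le Cr_T$.

The almost sure statements follow by conditioning on $x_1$, from the Borel-Cantelli lemma and (2.3). On bounded sets $f$ is bounded below by the proof of Lemma 5, so the first argument applies there with $d$ replaced by $k$. ■

The final result shows that these rates cannot be improved, even if $H$ and $f_\epsilon$ are known.

**Theorem 3 (Optimality)**
*Suppose that (A.1) to (A.5) and one of (R.1) to (R.3) hold. Let $h_0\in\mathcal H(\beta,L)$, and let the initial state be fixed.*

*(i) Outside the exceptional cases there is $c>0$ such that every sequence of estimators $\tilde h_T$ satisfies*
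$$\liminf_{T\to\infty}\ \sup_{h\in\mathcal H(\beta,2L)}\Pr\nolimits_h\{\|\tilde h_T-h\|_\phi\ge cr_T\}\ge\tfrac13.\tag{4.5}$$

*(ii) In the exceptional cases, (4.5) holds with $T^{-\beta/(2\beta+d)}$ in place of $r_T$. It holds with $r_T$ itself, and $c$ depending on $a$, for all estimators such that*
$$\Pr\nolimits_{h_0}\{\|\tilde h_T-h_0\|_\phi>\rho_T\}=O(T^{-a})\quad\text{for some }a>0\text{ and }\rho_T=o(r_T).\tag{4.6}$$

If $h_0$ is parametric, the estimator (3.1) satisfies (4.6), by Lemmata 3 and 7 with windows of fixed size. The second statement of (ii) is a price of adaptation of the kind found by LEPSKI(1990) and BROWN/LOW(1996).

**Proof:**
*Step 1.* Let $Q_1,\dots,Q_n$ be disjoint cubes from Lemma 6, with centres $z^1,\dots,z^n$. Let $\psi\ge0$ be smooth, supported in $(-\frac12,\frac12)^k$, with maximum one. Put $\delta:=c_0\gamma^\beta$. Define $h_j$ by
$$\phi h_j=\phi h_0+\delta\,\psi\big((z-z^j)/\gamma\big)\quad\text{on }Q_j,$$
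and $h_j=h_0$ elsewhere.

The added term has Hölder norm at most $Cc_0$. If $Q_j$ is not in $E_0$, then $\|\bar u\|=\|u\|\asymp1/\gamma$ on $Q_j$. In either case, since $b\le\beta$,
$$0\le h_j-h_0\le Cc_0\langle\bar u\rangle^{2-b}.$$
So $h_j\in\mathcal H(\beta,2L)$ for small $c_0$, and Lemmata 3 and 6 apply to $h_j$ with constants independent of $c_0$.

By (2.3), $\phi h_0\ge c$ on $Q_j$, and thus $|\sqrt{h_j/h_0}-1|\le C\delta$. Let $\mathbb P_j$ be the law of the sample under $h_j$ and $\pi_j$ the invariant law. The chain rule for the Kullback-Leibler divergence, (A.5) and Lemma 3(i) give

$$KL(\mathbb P_j,\mathbb P_0)\le C\delta^2E_jN(Q_j)\le Cc_0^2\gamma^{2\beta}\big(T\pi_j(Q_j)+1\big).\tag{4.7}$$

The events $\Omega_j:=\{\|\tilde h_T-h_j\|_\phi<\delta/2\}$, $0\le j\le n$, are disjoint. As in the proof of Fano's lemma, the data processing inequality yields

$$\mathbb P_j(\Omega_j)\log\frac1{\mathbb P_0(\Omega_j)}\le KL(\mathbb P_j,\mathbb P_0)+\log2.\tag{4.8}$$

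*Step 2.* Under (R.1) or (R.2), take $\gamma:=(\log T/T)^{1/(2\beta+d)}$. Then $\delta=c_0r_T$, and (4.7) is at most $Cc_0^2\log T$ by Lemma 6.

Outside the exceptional cases we have $n\ge c/\gamma$, so $\mathbb P_0(\Omega_j)\le C\gamma$ for some $j\ge1$. Under (4.6) we have $\mathbb P_0(\Omega_1)=O(T^{-a})$, because $\|\tilde h_T-h_0\|_\phi>\delta/2$ on $\Omega_1$. In both situations the logarithm on the left of (4.8) is at least $c\log T$ for some $j\geq1$. For small $c_0$ and large $T$ this gives $\mathbb P_j(\Omega_j)\le1/2$, which proves (4.5).

*Step 3.* For the first statement of (ii), take $\gamma:=T^{-1/(2\beta+d)}$. Under (R.3), take $\gamma:=(C_1\log T)^{-1/\omega}$ with $C_1$ large. In both cases $T\pi_1(Q_1)\le C$ by Lemma 6, so (4.7) is at most $1/8$ for small $c_0$. By Pinsker's inequality, $\mathbb P_0$ and $\mathbb P_1$ differ by at most $1/4$ on every event. Hence $\mathbb P_0(\Omega_0^c)+\mathbb P_1(\Omega_1^c)\ge3/4$, and one of the two terms exceeds $1/3$. ■

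# Appendix A

The following is an empirical Bernstein bound, proved by the usual exponential supermartingale argument.

**Proposition 1**
*Suppose that (A.1) holds. With probability $1-O(T^{-2})$, every cell with $N(Q)\ge\log^2T$ satisfies*
$$|M_1(Q)-[\theta]_Q|\le e(Q)\le C\sqrt{\frac{\log T}{N(Q)}}.$$
*The constants depend only on $k$, a bound $\theta^*$ for $\theta$ and the innovation law.*

**Proof:**
Fix a cell $Q$ and an integer $n\in[\log^2T,T]$. Put $\tau:=\sqrt{n/\log T}$, $X_t:=\min(Z_t,\tau)$ and $\varsigma:=(\theta^*)^2E\epsilon_1^4$. Let $\mu_t$ be the conditional mean of $X_t$ given the past.

We have $e^{v-v^2}\le1+v$ for $|v|\le1/2$, and $e^v\le1+2v$ for $0\le v\le1$. So each of the three variables
$$\exp\Big(\pm\frac{X_t-\mu_t}{2\tau}-\frac{X_t^2}{4\tau^2}\Big),\qquad\exp\Big(\frac{X_t^2-2\varsigma}{\tau^2}\Big)$$
has conditional mean at most one. The event $\{x_t\in Q\}$ is determined by the past. Hence the three products over the dates $t\le T$ with $x_t\in Q$ have mean at most one, and each exceeds $T^4$ with probability at most $T^{-4}$.

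There are at most $2(2k+1)T$ cells and at most $T$ values of $n$. With probability $1-O(T^{-2})$, therefore, none of the products exceeds $T^4$. On this event take $n=N(Q)$ and pass to logarithms. This gives

$$\Big|M_1(Q)-\frac1n\sum_{t\le T:\,x_t\in Q}\mu_t\Big|\le\frac{M_2(Q)/2+8}{\tau},\qquad M_2(Q)\le2\varsigma+4.$$

Finally, since $\tau\ge\sqrt{\log T}$,
$$0\le\theta(x_t)-\mu_t\le\tau^{-1}(\theta^*)^2E\big\{\epsilon_1^4\,1_{\{\theta^*\epsilon_1^2>\sqrt{\log T}\}}\big\}\le\tau^{-1}$$
for large $T$. Both assertions follow. ■

# Bibliography

[1] Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. *Journal of Econometrics*, **52**, 115-127.

[2] Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, **24**, 2524-2535.

[3] Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory*, **59**, 7711-7717.

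[4] Cline, D.B.H. (2007). Regular variation of order 1 nonlinear AR-ARCH models. *Stochastic Processes and their Applications*, **117**, 840-861.

[5] Cline, D.B.H. and Pu, H.H. (2004). Stability and the Lyapounov exponent of threshold AR-ARCH models. *Annals of Applied Probability*, **14**, 1920-1949.

[6] Cron, A. (1995). Uniform consistency of modified kernel estimators in parametric ARCH-models. Discussion Paper B-316, University of Bonn.

[7] Duffy, J.A. (2015). Uniform convergence rates over maximal domains in structural nonparametric cointegrating regression. Working paper, Nuffield College, Oxford.

[8] Engle, R.F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica*, **50**, 987-1008.

[9] Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics*, **14**, 1-27.

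[10] Gaïffas, S. (2009). Uniform estimation of a signal based on inhomogeneous data. *Statistica Sinica*, **19**, 427-447.

[11] Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, **6**, 135-170.

[12] Hairer, M. and Mattingly, J.C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser, 109-117.

[13] Hansen, B.E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory*, **24**, 726-748.

[14] Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, **131**, 207-248.

[15] Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process I. *Journal of Mathematical Analysis and Applications*, **1**, 314-330.

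[16] Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, **35**, 454-466.

[17] Masry, E. and Tjøstheim, D. (1995). Nonparametric estimation and identification of nonlinear ARCH time series. *Econometric Theory*, **11**, 258-289.

[18] Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, **10**, 1040-1053.

[19] Wang, Q. and Chan, N. (2014). Uniform convergence rates for a class of martingales with application in non-linear cointegrating regression. *Bernoulli*, **20**, 207-230.
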